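\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ee}{\mathrm e}
\title{\textbf{Maintaining Compound Answers Under Adaptive Reads}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner acquires $N$ independent facts one at a time and must answer every conjunction of them with at most $r$ bit reads. Put $b=N/r$. Block caches change about $2^b$ bits per update. Wu (2026) proved this exponent optimal for one read, and for order-independent learners with at most $\alpha\log_2N$ nonadaptive reads, $\alpha<1$. We show that for every $b\ge2$, any exact deterministic learner changes at least $2^{b-3\sqrt{b\log_2b}}$ bits at some update, even with adaptive reads, history-dependent states, and unlimited storage. A square-root loss is unavoidable. For large $b$ and $r\ge5\log_2b$, we construct an order-independent learner that changes at most $2^{b-\sqrt b/25}$ bits. When $r\ge\sqrt b\log_2b$, its storage is also within a constant factor of the minimum. For each fixed error probability below $1/2$, we determine the leading storage and maintenance exponents as $b\to\infty$. At error $1/3$, the storage per read and the number of changed bits are both $(5/4+o(1))^b$. Reads and computation during an update are not charged.
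\end{abstract}

\section{The cost of keeping compound answers current}

Our main result determines the leading exponent of the number of bits a learner must change in order to keep compound answers cheap to read. With $N$ facts and $r$ reads per request, the optimal worst-case number $u^*$ satisfies
\[
 \log u^*=(1+o(1))\,N/r\qquad\text{whenever }N/r\to\infty .
\]
Logarithms are binary. No assumption is made on adaptivity, order independence, or storage.

The task comes from Wu (2026). A learner sees negative examples of a monotone conjunction on $d$ features. The middle layer of the cube supplies $N=\binom d{\lfloor d/2\rfloor}$ exclusions that can be acquired independently. A request names a set of exclusions and asks whether all of them have been acquired. The natural solution splits the facts into $r$ blocks and caches every conjunction inside each block. It uses at most $r2^{\lceil N/r\rceil}$ cells and changes $2^{\lceil N/r\rceil-1}$ of them in the worst case.

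These block caches have the right leading exponent, but they are not optimal. A read that tests one part of a request can also deliver one bit of advice about the facts still missing. The advice lets later reads skip facts that are already known. For large $N/r$ and $r\ge5\log(N/r)$, this saves a factor $2^{\Omega(\sqrt{N/r})}$. Our lower bound matches the exponent of that saving within a factor $O(\sqrt{\log(N/r)})$.

\subsection{Contribution and relation to earlier bounds}

The main theorem of Wu (2026, Theorem~3.1) determines storage within a factor $2\ee$ at every read budget. It determines maintenance at two endpoints: one read, and one changed bit under order independence. Between them, Wu's Theorem~3.2 assumes order independence and gives an exponent of about $N/(2^r-1)$ for adaptive reads. The exponent $N/r$ is obtained there for nonadaptive reads with $r\le\alpha\log N$, $\alpha<1$. Section~13.1 of that article leaves open the two-read gap between $N/3$ and $N/2$, larger read budgets, history dependence, and maintenance under error.

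We answer three questions.
\begin{enumerate}[leftmargin=*]
\item \emph{Can adaptivity or history dependence lower the leading exponent?} They cannot, by parts (i) and (ii) of Theorem~\ref{main}. At two reads the exponent is $N/2$.
\item \emph{Can an exact learner change far fewer bits than block caches?} It can, by parts (iii) and (iv). Corollary~\ref{cor} gives the size of the saving as the read budget grows.
\item \emph{How much does a constant error probability save?} Theorem~\ref{error} identifies the leading constant as the capacity of a Z-channel. Wu's Theorem~4.3 bounds storage only, with an unspecified constant.
\end{enumerate}

Several tools are borrowed, as Table~\ref{tools} records. Miltersen (1994) turns a dynamic structure into a static one by keeping its changed cells. Together with communication bounds for disjointness (Miltersen et al., 1998; P\u{a}tra\c{s}cu, 2011), this approach gives bounds of the form $r\log(Nu)=\Omega(N)$. Our proof must keep the leading constant and avoid the loss of $\log N$ per read. It separates read cells from changed cells, as P\u{a}tra\c{s}cu and Thorup (2011) do, using a random set in the manner of cell sampling (Panigrahy, Talwar, \& Wieder, 2010). The resulting record is a pseudotranscript in the sense of Prabhakaran and Prabhakaran (2016).

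Under error we use the information method of Bar-Yossef et al.\ (2004) and the coordinate embedding of Barak et al.\ (2013). Braverman et al.\ (2013) and Dagan et al.\ (2018) study sharp constants for the total communication of disjointness. The constant here is a different one, because the memory returns only $r=o(N)$ bits.

On the constructive side, adaptive membership schemes already use earlier answers to address a decisive last cell (Garg \& Radhakrishnan, 2017). Treating small and large sets differently is a familiar device for subset queries and for sparse factorizations of the disjointness matrix (Charikar, Indyk, \& Panigrahy, 2002; Alman \& Li, 2025; Ye, 2026). The data structures in those works store many sets and allow far more reads than the budgets considered here.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{.29\linewidth}p{.35\linewidth}p{.28\linewidth}@{}}
\toprule
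Known tool & Step taken here & Outcome\\
\midrule
Separators, cell sampling & A query record with sharp information bounds on both sides & Lower bound for all exact learners\\
\addlinespace
Block tables, adaptive addressing & Advice carried by reads that also test the request & Fewer changes than block caches\\
\addlinespace
Information cost, random covering & One-coordinate limit in which the memory reveals nothing & Leading constant under error\\
\bottomrule
\end{tabular}
\caption{Borrowed tools and their use.}\label{tools}
\end{table}

\subsection{Scope of the bounds}

Cells are binary, and maintenance counts the cells whose values differ before and after an update. As in Wu (2026), the updater may read and compute freely. We do not bound its temporary workspace or the length of the fixed program. Some fixed lists in our constructions are obtained by random choice. Constants are not optimized, and the gain over block caches is asymptotic. We do not improve the factor $2\ee$ for exact storage.

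\section{Facts, requests, and charged resources}

\subsection{The learner and its reader}

A history is a finite word over $[N]$. Let $Z\subseteq[N]$ be the set of \emph{missing} facts, those that do not occur in it. A request $S\subseteq[N]$ must be accepted exactly when $S\cap Z=\varnothing$. This is the compound interface of Wu (2026, Section~3.1), stated for arbitrary $N$.

A learner has $s$ binary cells, an initial state, an update map for each fact, and a decision tree of depth at most $r$ for each request. Its maintenance cost $u$ is the largest number of cells changed by one update along any history. It is \emph{exact} if it is deterministic and always correct. It is \emph{canonical}, or order-independent, if its state depends only on $Z$. Let $u^*(N,r)$ be the least $u$ over all exact learners, with no limit on $s$. Clearly $u^*\ge1$.

Throughout, $1\le r\le N$ and $b=N/r$. We write $h$ for binary entropy and $\KL$ for relative entropy in bits, and use their standard properties (Cover \& Thomas, 2006).

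Unused facts may always be added as padding. Learners for disjoint groups of facts may be run side by side. Their storage and reads then add, and their maintenance cost is the largest of the separate costs.

\subsection{Few changes and codes of small weight}

A \emph{code} assigns to each $Z$ a set $C_Z$ of cells holding ones, and to each request a decision tree of depth at most $r$. It has \emph{weight} at most $k$ if $|C_Z|\le k$ for every $Z$.

\begin{lemma}[Learners and codes]\label{codes}
An exact learner yields an exact code of weight at most $\min\{s,Nu\}$. An exact code of weight at most $k$ yields a canonical exact learner with $u\le2k$. Both conversions preserve $s$ and $r$.
\end{lemma}
\begin{proof}
Complement cells so that the initial state is zero. Let $C_Z$ be the state reached by presenting $[N]\setminus Z$ in increasing order. At most $N$ updates occur, so $|C_Z|\le Nu$.

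Conversely, singleton requests show that $C_Z$ determines $Z$. Start in $C_{[N]}$. On receiving $i$, recover $Z$ and move to $C_{Z\setminus\{i\}}$. At most $2k$ cells change.
\end{proof}

The first conversion uses one history for each $Z$ and never compares two orders of presentation. This is why our lower bounds need no order independence.

\section{The maintenance curve of an exact learner}

\subsection{Tables and messages}

A \emph{table} for an ordered block $Y\subseteq[N]$ occupies $2^n$ cells, where $n\ge|Y|$. For $X\subseteq Y$, the cell indexed by the zero-padded incidence string of $X$ holds $\one[X\cap Z=\varnothing]$. All other cells hold zero. The table therefore has weight
\begin{equation}\label{weight}
 2^{|Y\setminus Z|}.
\end{equation}
A reader that knows $Y$ can \emph{test} $Y$, that is, decide whether $S\cap Y\cap Z$ is empty, with one read. The block may depend on $Z$, provided the reader learns it first. The next lemma supplies such information without spending a read on it.

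\begin{lemma}[A message carried by the tests]\label{message}
Let $m,\beta\ge0$ be integers, let $P\subseteq[N]$ have size $(m+1)\beta$, and let $a(Z)\in\{0,1\}^m$ be any function of $Z$. There is a structure with $(m+2^m)2^\beta$ cells and weight at most $(m+1)2^\beta$ whose reader uses $m+1$ reads and behaves as follows. If $S\cap P\cap Z\ne\varnothing$, it rejects. Otherwise it returns $a(Z)$.
\end{lemma}
\begin{proof}
Split $P$ into blocks $P_0,\ldots,P_m$ of size $\beta$. For $1\le j\le m$ and $X\subseteq P_j$, store
\[
 c_j(X)=a_j(Z)\oplus\one[X\cap Z\ne\varnothing].
\]
For $y\in\{0,1\}^m$ and $X\subseteq P_0$, store
\[
 c_0(y,X)=\one[y=a(Z)\text{ and }X\cap Z=\varnothing].
\]
Each of these $m+1$ arrays has at most $2^\beta$ ones. The reader obtains $y_j=c_j(S\cap P_j)$ for $1\le j\le m$ and then reads $c_0(y,S\cap P_0)$. We have $y=a(Z)$ exactly when $S\cap Z$ avoids $P_1,\ldots,P_m$. Hence the last bit is one exactly when $S\cap Z$ avoids $P$, and in that case the reader returns $y$.
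\end{proof}

\subsection{Lower bounds and constructions}

\begin{theorem}[The maintenance curve]\label{main}
Let $1\le r\le N$ and $b=N/r$. The following bounds allow adaptive reads, and the lower bounds allow history-dependent states and any storage.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $b\ge2$, then
\[
 \log u^*(N,r)\ge b-3\sqrt{b\log b}.
\]
\item For every $r$,
\[
 u^*(N,r)\ge\frac{2^b}{2(N+1)^{2^{r-1}+1}}.
\]
\item There is an absolute constant $b_0$ such that, if $b\ge b_0$ and $r\ge5\log b$, some canonical exact learner has
\[
 \log u\le b-\frac{\sqrt b}{25},\qquad
 s\le r\,2^{\lceil b\rceil+\lceil(\sqrt b\log b)/r\rceil}.
\]
\item If $r\ge2$, some canonical exact learner has
\[
 \log u\le b-\frac{\min\{2^{r-2}-1,\lfloor\sqrt b\rfloor\}}{r}+\log(4r).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(i)}]
For $2\le b\le40$ we have $b\le9\log b$, so the claim follows from $u\ge1$. Assume $b\ge40$ and put $p=\sqrt{(\log b)/b}$. Then $2\le pb\le b/\ee$.

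Take the code of Lemma~\ref{codes}, with $k=Nu$. Lemma~\ref{record} attaches to each pair $(Z,S)$ a random record $\Pi$ that includes the answer. Its law has the product form $\phi_\tau(Z)\psi_\tau(S)$. Under any distribution of the pair,
\begin{equation}\label{info}
 I(S;\Pi\mid Z)\le r\log\bigl(2\ee(1+bu)\bigr),\qquad
 I(Z;\Pi\mid S)\le r\log(2\ee).
\end{equation}
We show that the second inequality forces the record to reveal almost all of $S$.

Independently for each fact, put it in $Z$ with probability $p$, in $S$ with probability $(1-p)/2$, and in neither otherwise. The sets are disjoint, so the record always accepts. For an accepting value $\tau$, let $U(\tau)$ be the union of all $Z'$ with $\phi_\tau(Z')>0$. If $\psi_\tau(S)>0$, then each such pair $(Z',S)$ is accepted with positive probability, so exactness gives $Z'\cap S=\varnothing$. Almost surely, therefore,
\[
 Z\subseteq U(\Pi)\subseteq[N]\setminus S.
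\]
Put $D=[N]\setminus(S\cup U(\Pi))$, a function of $(S,\Pi)$.

Given $S$ alone, $Z$ avoids a fixed set $D_0\subseteq[N]\setminus S$ with probability
\[
 \Bigl(\frac{1-p}{1+p}\Bigr)^{|D_0|}\le\ee^{-2p|D_0|}.
\]
Given $(S,\Pi)$, it avoids $D$ with certainty. A law supported on an event of prior probability $q$ has relative entropy at least $\log(1/q)$ from the prior. Hence
\[
 2p\,\E|D|\log\ee\le I(Z;\Pi\mid S)\le2r\log\ee,
\]
and $\E|D|/N\le1/(pb)\le1/2$.

The pair $(\Pi,D)$ determines $S$. Subadditivity, concavity, and $h(x)\le x\log(\ee/x)$ give
\[
 H(S\mid Z,\Pi)\le H(D)\le Nh\Bigl(\frac1{pb}\Bigr)
 \le\frac rp\log(\ee pb)\le r\sqrt{b\log b}.
\]
Also $H(S\mid Z)=(1-p)N=N-r\sqrt{b\log b}$. Subtracting and using \eqref{info},
\[
 \log(4\ee bu)\ge\log\bigl(2\ee(1+bu)\bigr)\ge b-2\sqrt{b\log b}.
\]
Finally, $\log(4\ee b)\le\sqrt{b\log b}$ for $b\ge40$.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
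Use the same code, put $t=2^{r-1}$, and call $Z$ \emph{small} if $|Z|\le t$. Call a cell \emph{active} if it belongs to $C_Z$ for some small $Z$. The number $K$ of active cells is at most $(N+1)^tNu$.

In each tree, replace reads of inactive cells by the value zero. Then merge pairs of accepting sibling leaves until none remain. The trees are still correct on small sets. By induction on $r$, each now has at most $t$ accepting leaves.

A leaf is described by a conjunction $\lambda$ of at most $r$ literals on active cells. Let $U_\lambda$ be the union of the small sets $Z$ whose states satisfy $\lambda$. This union depends only on the conjunction. Every accepting leaf of request $S$ has $U_\lambda\subseteq[N]\setminus S$.

Some accepting leaf gives equality. Otherwise choose, for each accepting leaf $\lambda$, a fact outside $S\cup U_\lambda$. The chosen facts form a small set $Z$ disjoint from $S$. Its state reaches some accepting leaf $\lambda$, so $Z\subseteq U_\lambda$, contrary to the choice made for that leaf.

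Thus every $S$ is determined by one conjunction, and $2^N\le(2K+1)^r$. The bound follows from $2K+1\le2(N+1)^{t+1}u$.
\end{proof}

We prove (iv) next, because it is the simplest form of the construction.

\begin{proof}[Proof of \textup{(iv)}]
Put $g=\min\{2^{r-2}-1,\lfloor\sqrt b\rfloor\}$ and $\beta=\lceil(N-g)/r\rceil$. After padding, split the facts into $P$ and $Q$ with $|P|=(r-1)\beta$ and $|Q|=\beta+g\ge b\ge g^2$. Fix disjoint sets $W_1,\ldots,W_g\subseteq Q$ of size $g$, and put $W_0=\varnothing$.

Let $a(Z)$ be the least $j\ge1$ with $W_j\cap Z=\varnothing$, or zero if there is none. This value fits in $r-2$ bits. Lemma~\ref{message} tests $P$ and delivers $a(Z)$ in $r-1$ reads. The last read uses a table for $Y=Q\setminus W_{a(Z)}$. The skipped facts are not missing, so the answer is exact.

If $a(Z)\ge1$, then $|Y|=\beta$. If $a(Z)=0$, then $Q$ contains at least $g$ missing facts. In both cases \eqref{weight} is at most $2^\beta$. The code has weight at most $r2^\beta$, so Lemma~\ref{codes} gives $u\le2r2^\beta\le4r2^{b-g/r}$.
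\end{proof}

That construction gains $g$ facts on a single read. Part (iii) gains about $g$ facts per read.

\begin{proof}[Proof of \textup{(iii)}]
\emph{Parameters.} All estimates below hold for sufficiently large $b$, uniformly in $r$. Put
\[
 B=\lceil b\rceil,\qquad g=\lfloor\sqrt B/24\rfloor,\qquad
 \beta=B-g,\qquad m=\lceil2\log B\rceil+3.
\]
If $r\le2B$, use one group of $r$ reads. Otherwise divide the reads into groups with sizes in $[B,2B]$. A group of $\rho$ reads serves $\rho B$ facts and is maintained separately. Fix one group. It satisfies $2(m+1)\le5\log b\le\rho\le2B$. Define
\[
 L=\rho-m-1\ge\rho/2,\qquad t=\lceil\rho g/L\rceil,\qquad \ell=\lfloor L/3\rfloor .
\]
Then
\begin{equation}\label{params}
 g\le t\le2g,\qquad L\le4\ell,\qquad 128t^2\le\tfrac89B\le\beta .
\end{equation}
Since $(m+1)\beta+L(\beta+t)\ge\rho B$, we may pad the group and split it into $P$ and $Q$ with
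\[
 |P|=(m+1)\beta,\qquad |Q|=L(\beta+t)\le4B^2.
\]
Lemma~\ref{message} tests $P$ and delivers an $m$-bit \emph{header}. The header tells the remaining $L$ reads how to test $Q$. Allocate $L$ tables of $2^{\beta+t}$ cells each, shared by the two cases below.

\emph{Many missing facts: $|Z\cap Q|\ge2Lt$.} Arrange $Q$ in $L$ rows and $\beta+t$ columns, and give each column an independent uniform cyclic shift. The rows form a partition of $Q$. The number of missing facts in a row is a sum of independent indicators with mean at least $2t$. By Chernoff's bound, some row has fewer than $t$ missing facts with probability at most $L\ee^{-t/4}\le2B\ee^{-g/4}\le1/4$.

Draw $|Q|$ such partitions independently. The probability that all of them fail for some $Z\cap Q$ in this case is at most $2^{|Q|}4^{-|Q|}<1$. Fix a list for which this does not happen. The header names the first listed partition whose rows all contain at least $t$ missing facts. The $L$ tables serve its rows. Each has weight at most $2^\beta$ by \eqref{weight}.

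\emph{Few missing facts: $|Z\cap Q|<2Lt$.} Fix $\ell$ disjoint subsets of $Q$ of size $2\beta$, and let $Q'$ be the rest of $Q$. By \eqref{params},
\[
 |Q'|=(L-2\ell)\beta+Lt\ge\ell\beta\ge128\ell t^2 .
\]
We can therefore fix $16t$ disjoint \emph{regions} in $Q'$, each consisting of $\ell$ disjoint \emph{pieces} of size $8t$. None of these choices depends on $Z$.

There are fewer than $8\ell t$ missing facts in $Q$, so some region contains fewer than $\ell/2$ of them. The header names the first such region. On the $j$th subset of size $2\beta$, apply Lemma~\ref{message} with a one-bit message saying whether the $j$th piece of that region avoids $Z$. This takes $2\ell$ reads in all.

If the reader has not rejected, it now knows the union $W$ of the pieces in that region that avoid $Z$. More than $\ell/2$ pieces do so, whence $|W|>4\ell t\ge Lt$. The facts in $W$ need no test. Split $Q'\setminus W$, by a fixed rule, into $L-2\ell$ blocks of size at most $\beta$, and give each a table.

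\emph{Costs.} The header takes at most $|Q|+16t\le8B^2\le2^m$ values. Set every cell unused for the current $Z$ to zero. In either case the reader makes at most $\rho$ reads and tests a set containing all missing facts of the group. The code is thus exact, and its weight is at most $\rho2^\beta$. An update affects one group, so
\[
 u\le4B\,2^{B-g}\le2^{b-\sqrt b/25}.
\]
The group occupies
\[
 (m+2^m+3\ell)2^\beta+L2^{\beta+t}\le\rho2^{\beta+t}
\]
cells, because $m+2^m+3\ell=O(B^2)$ is at most $2^t$. Moreover,
\[
 \beta+t=B+\Bigl\lceil\frac{(m+1)g}{L}\Bigr\rceil
 \le B+\Bigl\lceil\frac{\sqrt b\log b}{\rho}\Bigr\rceil .
\]
With one group, $\rho=r$. With several, $\rho\ge B$ and the last ceiling equals one. Summing over the groups proves the storage bound.
\end{proof}

\subsection{Consequences for reads and storage}

Write $\Delta=b-\log u^*(N,r)$ for the saving in the exponent. Block caches save at most one.

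\begin{corollary}[The size of the saving]\label{cor}
For exact learners, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The least read budget compatible with $u\ge1$ changed bits is $\Theta(\lceil N/\log(2u)\rceil)$.
\item For fixed $r$, $\log u^*=N/r-O_r(\log N)$.
\item For $r=\lfloor\alpha\log N\rfloor$ with $\alpha>0$ fixed, $\Delta=N^{\min\{\alpha,1/2\}+o(1)}$.
\item For large $b$ and $r\ge5\log b$,
\[
 \sqrt b/25\le\Delta\le3\sqrt{b\log b}.
\]
If $r\ge\sqrt b\log b$, the same bounds hold when storage is limited to $4\ee$ times its minimum.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) gives $b=O(\log(2u))$, and blocks of size $\lfloor\log(2u)\rfloor$ give the matching construction. This proves (a). Part (ii) and block caches prove (b). For (c), parts (i) and (ii) bound $\Delta$ above and part (iv) bounds it below. The bounds in (d) are parts (i) and (iii). If $r\ge\sqrt b\log b$, the learner of (iii) has $s<4r2^b$, while every exact learner has $s\ge(r/\ee)2^b$ (Wu, 2026, Theorem~3.1).
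\end{proof}

\section{Storage and maintenance under bounded error}

A randomized learner may use private coins and shared coins, independent of the history and the request. Its bounds $s$, $r$, and $u$ must hold on every run. It has error $\epsilon$ if, for each fixed history and request, it answers wrongly with probability at most $\epsilon$.

For $0<\eta<1$, put
\begin{equation}\label{capacity}
 \kappa(\eta)=\max_{0\le x\le1}\bigl[h((1-\eta)x)-xh(\eta)\bigr]
 =\log\bigl(1+(1-\eta)\eta^{\eta/(1-\eta)}\bigr).
\end{equation}
Differentiation gives the closed form and a maximizer in $(0,1)$. This is the capacity of the Z-channel, which preserves each zero and turns each one into a zero with probability $\eta$.

\begin{theorem}[Both exponents under error]\label{error}
Fix $0<\epsilon<1/2$, and put $\eta=\epsilon/(1-\epsilon)$ and $\kappa=\kappa(\eta)$. As $b\to\infty$, uniformly in $r$, every learner with error $\epsilon$ satisfies
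\[
 s\ge r\,2^{(\kappa-o(1))b},\qquad u\ge2^{(\kappa-o(1))b}.
\]
A single learner attains $s\le r2^{(\kappa+o(1))b}$ and $u\le2^{(\kappa+o(1))b}$. It has deterministic canonical updates and a nonadaptive reader with private coins. For $\epsilon=1/3$, $\kappa=\log(5/4)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} For each setting of the coins, the first conversion in Lemma~\ref{codes} gives a code of weight at most $k=\min\{s,Nu\}$. The resulting random code has error at most $\epsilon$ on each pair. Take $\Pi$, $K_1$, and $K_2$ from Lemma~\ref{record}. It suffices to show $K_1\ge(\kappa-o(1))N$, since this gives $\log(k/r)\ge(\kappa-o(1))b$, and $k/r\le\min\{s/r,bu\}$.

Suppose instead that $K_1\le(\kappa-\gamma)N$ along a sequence with $b\to\infty$, for some $\gamma>0$. Let $x$ be the maximizer in \eqref{capacity}. Fix $0<p<1-x$ with $h(p)<\gamma$. Draw the indicator pairs $(Z_i,S_i)$ independently from the law
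\[
 \mu_{10}=p,\qquad\mu_{01}=x,\qquad\mu_{00}=1-x-p .
\]
The record accepts with probability $a\ge1-\epsilon>1/2$. Let $\nu$ be the law of $(Z,S,\Pi)$ conditioned on acceptance.

Choose $J$ uniformly and independently from $[N]$, and put $W=(J,\Pi,Z_{<J},S_{>J})$. Let $\xi$ be the conditional law of $(Z_J,S_J)$ given $W$ under $\nu$. Thus $\xi$ is a random point of the probability simplex on $\{00,10,01\}$. Expectations below are taken under $\nu$. On this simplex define the continuous nonnegative functions
\[
 F_1(\xi)=\sum_{\zeta,\sigma}\xi_{\zeta\sigma}\log\frac{\xi(\sigma\mid\zeta)}{\mu(\sigma\mid\zeta)},\qquad
 F_2(\xi)=\sum_{\zeta,\sigma}\xi_{\zeta\sigma}\log\frac{\xi(\zeta\mid\sigma)}{\mu(\zeta\mid\sigma)} .
\]
Conditioning on acceptance at most doubles each probability, so $\nu\le2^{1+K_1}\mu^N\mathsf Q_1$ pointwise. The chain rule gives
\[
 1+K_1\ge\E\,\KL(\nu_{S\mid Z,\Pi}\,\|\,\mu^N_{S\mid Z})
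 =\sum_i\E\,\KL(\nu_{S_i\mid Z,\Pi,S_{>i}}\,\|\,\mu_{S_i\mid Z_i}).
\]
By convexity, removing $Z_{>i}$ from the conditioning cannot increase the $i$th term. The sum then becomes $N\,\E F_1(\xi)$. For $F_2$, use $\mathsf Q_2$, expose $Z$ in increasing order, and remove $S_{<i}$. Finally, $\KL(\nu_{Z,S}\|\mu^N)\le1$, and relative entropy from a product law is superadditive and convex. Together these give
\begin{equation}\label{three}
 \E F_1(\xi)\le\frac{1+K_1}N,\qquad
 \E F_2(\xi)\le\frac{1+K_2}N,\qquad
 \KL(\E\xi\,\|\,\mu)\le\frac1N .
\end{equation}

We next use correctness on intersecting pairs. For $\zeta,\sigma\in\{0,1\}$, set coordinate $J$ to $(\zeta,\sigma)$, draw the others from $\mu$, and generate the record without conditioning on acceptance. Let $q_{\zeta\sigma}(w)$ be the probability that $W=w$ in this experiment. Given $(J,Z_{<J},S_{>J})$, the vectors $Z_{>J}$ and $S_{<J}$ are independent. Averaging $\phi_\tau(Z)\psi_\tau(S)$ over them shows that $q_{\zeta\sigma}(w)$ is a function of $(w,\zeta)$ times a function of $(w,\sigma)$. Hence $q_{11}q_{00}=q_{10}q_{01}$.

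For accepting $w$ and $\zeta\sigma\ne11$, Bayes' rule gives $\mu_{\zeta\sigma}q_{\zeta\sigma}(w)=a\,\nu(w)\,\xi_{\zeta\sigma}(w)$. The sum of $q_{11}(w)$ over accepting $w$ is at most $\epsilon$. Define $G(\xi)=\xi_{10}\xi_{01}/\xi_{00}$ if $\xi_{00}>0$, and $G(\xi)=0$ otherwise. Then
\begin{equation}\label{sound}
 \frac{\mu_{00}}{px}\,\E G(\xi)\le\frac\epsilon a\le\eta .
\end{equation}

The simplex is compact, so along a subsequence the law of $\xi$ converges weakly. From now on $\xi$ has the limit law. Since $N\to\infty$ and $K_2/N\to0$, \eqref{three} gives
\[
 \E F_1(\xi)\le\kappa-\gamma,\qquad \E F_2(\xi)=0,\qquad \E\xi=\mu .
\]
The function $G$ is nonnegative and lower semicontinuous, so \eqref{sound} also holds in the limit.

From $F_2=0$ we obtain $\mu_{00}\xi_{10}=p\,\xi_{00}$ almost surely. On the event $\xi_{01}<1$ it follows that $\xi_{00}>0$ and $G(\xi)=p\,\xi_{01}/\mu_{00}$. Thus \eqref{sound} gives $\E\bigl[\xi_{01}\one[\xi_{01}<1]\bigr]\le\eta x$. Since $\E\xi_{01}=x$,
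\[
 \Pr[\xi_{01}=1]\ge(1-\eta)x .
\]
Draw $(\zeta,\sigma)$ from $\xi$; its marginal law is $\mu$. Let $V$ be the indicator of $\xi_{01}=1$, thinned by an independent coin so that $\Pr[V=1]=(1-\eta)x$. Because $V=1$ implies $\sigma=1$, we have $I(\sigma;V)=h((1-\eta)x)-xh(\eta)=\kappa$. Data processing now gives the contradiction
\[
 \E F_1(\xi)=I(\sigma;\xi\mid\zeta)\ge I(\sigma;\xi)-H(\zeta)\ge\kappa-h(p)>\kappa-\gamma .
\]

\emph{Upper bound.} We use random covering, as in channel simulation (Bennett et al., 2002). Fix $0<\eta'<\eta$ and use $r$ blocks of size $B=\lceil b\rceil$. For each $1\le j\le B$, put $j'=\lceil(1-\eta')j\rceil$ and draw a list of
\[
 \Bigl\lceil B^2\tbinom B{j'}\big/\tbinom j{j'}\Bigr\rceil
\]
independent uniform $j'$-subsets of a block.

Fix a set $X$ of size $j$ and a fact $i\in X$. The number of entries of list $j$ contained in $X$ is binomial with mean $\lambda\ge B^2$. The number contained in $X\setminus\{i\}$ is binomial with mean $(1-j'/j)\lambda\le\eta'\lambda$. By Chernoff's bounds, except with probability $\ee^{-\Omega(B^2)}$, the first count is positive and the second is at most $\eta$ times the first. There are at most $B2^B$ pairs $(X,i)$. For large $B$ we may therefore fix lists that work for all of them.

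In each block, store the $B$ individual facts and the conjunction over each listed set. These cells depend only on $Z$ and can be recomputed at an update. In each block that meets $S$, let $X$ be the intersection. The reader chooses a uniform entry of list $|X|$ among those contained in $X$, and reads its cell. It rejects if any cell read is zero, and otherwise accepts with probability $1-\epsilon$.

A true request is accepted with probability $1-\epsilon$. If $i\in S\cap Z$, the chosen set omits $i$ with probability at most $\eta$. The request is then accepted with probability at most $\eta(1-\epsilon)=\epsilon$.

The entropy estimates for binomial coefficients give
\[
 \tbinom B{j'}\big/\tbinom j{j'}\le(B+1)2^{Bh(j'/B)-jh(j'/j)}\le2^{(\kappa(\eta')+o(1))B}.
\]
The last step holds uniformly in $j$, because $h(y)-xh(y/x)$ is uniformly continuous on $0\le y\le x\le1$. Each block thus has at most $2^{(\kappa(\eta')+o(1))B}$ cells, and an update changes one block. Letting $\eta'$ increase to $\eta$ completes the proof.
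\end{proof}

\section{What the maintenance bounds settle}

As $N/r\to\infty$, storage per read and maintenance have the same leading exponent, both for exact answers and at each fixed error below $1/2$. For exact learners they separate at the next order. Storage per read stays within a constant factor of $2^{N/r}$, while maintenance falls by a factor $2^{(N/r)^{1/2+o(1)}}$ once $r\ge5\log(N/r)$. Canonical learners already achieve a saving of this order, so history dependence can improve its exponent by at most a factor $O(\sqrt{\log(N/r)})$ in that range.

\subsection{Remaining questions}

\begin{enumerate}[leftmargin=*]
\item \emph{The last logarithm.} For $r\ge5\log b$, we do not determine where $\Delta$ lies between the orders $\sqrt b$ and $\sqrt{b\log b}$.
\item \emph{Fixed budgets.} For fixed $r\ge2$, a polynomial factor in $N$ separates our lower bound from block caches. For bounded $N/r$, we determine the read--change tradeoff only within constant factors.
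\item \emph{Nonadaptive reads.} Lemma~\ref{message} uses adaptivity. We do not know whether an exact nonadaptive learner can obtain a comparable saving.
\end{enumerate}

\appendix
\section{A product-form record of a query}

Both information arguments use the following lemma. Its bounds do not depend on the number of cells, and it makes no assumption about correctness.

\begin{lemma}[The record of a query]\label{record}
Consider a random code on a finite set of cells that always has weight at most $k$ and depth at most $r$, where $k,r\ge1$. Put
\[
 K_1=r\log\bigl(2\ee(1+k/r)\bigr),\qquad K_2=r\log(2\ee).
\]
For every pair $(Z,S)$ there is a finite-valued random record $\Pi$ that includes the reader's output and has a law of the form
\[
 \mathsf P(\tau\mid Z,S)=\phi_\tau(Z)\psi_\tau(S),\qquad \phi_\tau,\psi_\tau\ge0 .
\]
Moreover, there are probability laws $\mathsf Q_1(\cdot\mid Z)$ and $\mathsf Q_2(\cdot\mid S)$ with
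\[
 \mathsf P(\tau\mid Z,S)\le2^{K_1}\mathsf Q_1(\tau\mid Z),\qquad
 \mathsf P(\tau\mid Z,S)\le2^{K_2}\mathsf Q_2(\tau\mid S).
\]
In particular, $I(S;\Pi\mid Z)\le K_1$ and $I(Z;\Pi\mid S)\le K_2$ under every distribution of $(Z,S)$.
\end{lemma}

\begin{proof}
First fix the code. Put $\theta=r/(k+r)$, and let $\pi$ be the law of a set containing each cell independently with probability $\theta$. On input $(Z,S)$, let $T$ be the set of cells read, $A=T\cap C_Z$, and $o$ the output. Draw $R$ from $\pi$, conditioned to contain $T$ and to avoid $C_Z\setminus A$. This event has probability $\theta^{|T|}(1-\theta)^{|C_Z\setminus A|}$. Set $\Pi=(R,A,o)$.

Let $T_S(A)$ and $o_S(A)$ be the read set and the output of request $S$ on the state whose ones are exactly $A$. Then
\begin{equation}\label{product}
 \mathsf P(R,A,o\mid Z,S)=\pi(R)\cdot
 \frac{\one[R\cap C_Z=A]}{(1-\theta)^{|C_Z\setminus A|}}\cdot
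 \frac{\one[A\subseteq T_S(A)\subseteq R,\ o_S(A)=o]}{\theta^{|T_S(A)|}} .
\end{equation}
Indeed, every sampled record satisfies both indicators. Conversely, suppose both hold. The states $A$ and $C_Z$ agree on $R$, and the run on $A$ reads only cells of $R$. The two runs therefore coincide, so $T=T_S(A)$ and $T\cap C_Z=A$. This proves \eqref{product}, which has the required product form.

Note that $(1-\theta)^{-k}=(1+r/k)^k\le\ee^r$ and $\theta^{-r}=(1+k/r)^r$. Define
\[
 \mathsf Q_1(R,A,o\mid Z)=\tfrac12\,\pi(R)\,\one[A=R\cap C_Z].
\]
By \eqref{product}, $\mathsf P\le2\ee^r(1+k/r)^r\mathsf Q_1\le2^{K_1}\mathsf Q_1$.

To define $\mathsf Q_2(\cdot\mid S)$, choose uniformly among the at most $2^r$ leaves of the tree for $S$ that some memory state reaches. The leaf specifies $T$, $A$, and $o$. Then draw $R$ from $\pi$ conditioned on $T\subseteq R$. Every record possible on $(Z,S)$ has $\mathsf Q_2\ge2^{-r}\pi(R)\theta^{-|T|}$. Hence $\mathsf P\le(2\ee)^r\mathsf Q_2$.

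For a random code, append the code itself to the record. There are finitely many codes, and the probability of each multiplies $\mathsf P$, $\mathsf Q_1$, and $\mathsf Q_2$ alike. The product form and both inequalities persist. Finally,
\[
 I(S;\Pi\mid Z)\le\E\log\frac{\mathsf P(\Pi\mid Z,S)}{\mathsf Q_1(\Pi\mid Z)}\le K_1,
\]
and the same argument with $\mathsf Q_2$ bounds $I(Z;\Pi\mid S)$.
\end{proof}

\section*{References}
\begingroup\small
\newcommand{\refitem}{\par\smallskip\noindent\hangindent=1.5em\hangafter=1 }

\refitem Alman, J., \& Li, B. (2025). Kronecker powers, orthogonal vectors, and the asymptotic spectrum. arXiv:2509.14489.

\refitem Bar-Yossef, Z., Jayram, T. S., Kumar, R., \& Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68(4), 702--732.

\refitem Barak, B., Braverman, M., Chen, X., \& Rao, A. (2013). How to compress interactive communication. \emph{SIAM Journal on Computing}, 42(3), 1327--1363.

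\refitem Bennett, C. H., Shor, P. W., Smolin, J. A., \& Thapliyal, A. V. (2002). Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. \emph{IEEE Transactions on Information Theory}, 48(10), 2637--2655.

\refitem Braverman, M., Garg, A., Pankratov, D., \& Weinstein, O. (2013). From information to exact communication. In \emph{Proceedings of STOC 2013}.

\refitem Charikar, M., Indyk, P., \& Panigrahy, R. (2002). New algorithms for subset query, partial match, orthogonal range searching, and related problems. In \emph{Proceedings of ICALP 2002}.

\refitem Cover, T. M., \& Thomas, J. A. (2006). \emph{Elements of information theory} (2nd ed.). Wiley.

\refitem Dagan, Y., Filmus, Y., Hatami, H., \& Li, Y. (2018). Trading information complexity for error. \emph{Theory of Computing}, 14. arXiv:1611.06650.

\refitem Garg, M., \& Radhakrishnan, J. (2017). Set membership with non-adaptive bit probes. arXiv:1612.09388.

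\refitem Miltersen, P. B. (1994). Lower bounds for union-split-find related problems on random access machines. In \emph{Proceedings of STOC 1994}.

\refitem Miltersen, P. B., Nisan, N., Safra, S., \& Wigderson, A. (1998). On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57(1), 37--49.

\refitem Panigrahy, R., Talwar, K., \& Wieder, U. (2010). Lower bounds on near neighbor search via metric expansion. In \emph{Proceedings of FOCS 2010}.

\refitem P\u{a}tra\c{s}cu, M. (2011). Unifying the landscape of cell-probe lower bounds. \emph{SIAM Journal on Computing}, 40(3), 827--847.

\refitem P\u{a}tra\c{s}cu, M., \& Thorup, M. (2011). Don't rush into a union: Take time to find your roots. In \emph{Proceedings of STOC 2011}. arXiv:1102.1783.

\refitem Prabhakaran, M. M., \& Prabhakaran, V. M. (2016). R\'enyi information complexity and an information theoretic characterization of the partition bound. In \emph{Proceedings of ICALP 2016}. arXiv:1511.07949.

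\refitem Wu, Y. (2026). Representational acquisition under bounded resources. arXiv:2603.21736.

\refitem Ye, L. (2026). Improved depth-2 linear circuits for disjointness via quenched Lyapunov exponents. arXiv:2603.15565.
\par\endgroup

\end{document}
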